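# Gradient-Penalized Robust λ-Policy Iteration Can Need $\varepsilon^{-2^n}$ Iterations on Linear Systems of Order $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how slowly the robust λ-Policy Iteration algorithm of Tanzanakis and Lygeros can converge when the hypotheses of their convergence theorem hold. For every order $n$ and every discount factor, we construct a fully actuated, open-loop stable linear system and a solution of its Bellman equation that passes their robustness test. For every sequence of parameters $\lambda_i\in[0,1]$, some quadratic initialization satisfies all the hypotheses and approaches this solution with an error of exact order $i^{-1/2^n}$. The example is finely tuned, and its constants depend on $n$. We also prove a matching upper bound for unconstrained linear regulation problems with a linear uncertainty bound and quadratic iterates, provided that the limiting value matrix has distinct eigenvalues. In this class, the worst-case number of iterations for accuracy $\varepsilon$ is therefore of order $\varepsilon^{-2^n}$.

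## I. Introduction

Robust controllers can often be obtained by solving an optimal control problem for the nominal system with an enlarged cost [2], [3]. Tanzanakis and Lygeros [1] develop this approach for tracking with unknown nonlinear dynamics. Their stage cost contains the squared gradient of the unknown Q-function. They solve the resulting Bellman equation by a variant of λ-Policy Iteration (λ-PI), which interpolates between value iteration and policy iteration.

For an ordinary discounted problem, λ-PI converges geometrically [4], [5]. For the gradient-penalized problem, [1, Theorem 2] gives monotone convergence under a condition on the initialization and a condition on successive gradients. In addition, [1, Corollary 1] shows that a larger λ improves a single step. Neither result provides a rate, and we know of no earlier bound on the iteration count under these two conditions. It is natural to ask whether discounting, linear dynamics or a good choice of λ can restore fast convergence.

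Slow convergence is familiar for other fixed-point problems. Critical Riccati-type iterations can have error of order $1/i$ [6]. A cascade of $n$ critical quadratic equations produces the rate $i^{-1/2^{n-1}}$ in decomposable branching processes [7]. Related cascades appear in positive polynomial systems [8] and in error bounds for linear matrix inequalities [9], and we borrow the cascade idea from these works. Their analyses depend on order preservation or convexity, and the operator of [1] has neither property in general. Its worst-case exponent also turns out to be different.

The contributions are as follows.

1. For every $n$ and every discount factor, we construct a linear example that meets the hypotheses of [1] and converges at the rate $i^{-1/2^n}$. The same system works for every choice of the parameters $\lambda_i$.
2. We prove that no quadratic run satisfying those hypotheses is slower, for unconstrained linear regulation problems whose limiting value matrix has distinct eigenvalues.
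3. We show that the stopping rule of [1] with tolerance $\tau$ can leave an error of order $\tau^{1/(2^n+1)}$.

Section II states the problem. Sections III and IV give the lower and upper bounds, and Section V concludes. The main proofs are in the appendices.

**Notation.** The symbols $\preceq$ and $\prec$ denote the semidefinite order, $\circ$ the entrywise product, and $\oplus$ a block diagonal sum. $\operatorname{Diag}Z$ is the diagonal part of $Z$, and $e_j$ is the $j$th unit vector. Norms are Euclidean or induced, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. The norm of a quadratic form is that of its matrix. We write $u\lesssim v$ if $u\le cv$ for a constant $c$ independent of the iteration, and $u\asymp v$ if also $v\lesssim u$.

## II. Problem Definition

Following [1], consider

$$x_{k+1}=f(x_k,u_k)+d(x_k),\qquad \|d(x)\|\le\Delta(x),\qquad r_{k+1}=h(r_k), \tag{1}$$

with $x,r\in\mathcal X\subset\mathbb R^n$, $u\in\mathcal U$ and $h(0)=0$. Put $\mathcal Z=\mathcal X^2\times\mathcal U$. Let $\gamma\in(0,1]$, $\rho\ge1$, and

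$$l(x,r,a)=(x-r)^TS(x-r)+a^TRa,\qquad S,R\succ0.$$

Write $x'=f(x,a)$ and $r'=h(r)$. For a function $Q$ with greedy policy $\mu(x,r)=\arg\min_aQ(x,r,a)$, define

$$\Gamma^Q(x,r,a)=\rho^2\Delta^2(x)+\tfrac\gamma4\|\nabla_xQ(x',r',\mu(x',r'))\|^2,$$

$$\mathcal TQ=l+\Gamma^Q+\gamma Q(x',r',\mu(x',r')).$$

The Bellman equation is $Q^\star=\mathcal TQ^\star$. The robustness test [1, (10)] is passed if

$$\rho^2\ge\gamma+\tfrac\gamma2\|\nabla_{xx}Q^\star\| \tag{2}$$

everywhere. With $\mu^i$ greedy for $Q^i$, the algorithm solves

$$Q^{i+1}=l+\Gamma^{Q^i}+\gamma\big[\lambda_iQ^{i+1}+(1-\lambda_i)Q^i\big](x',r',\mu^i(x',r')). \tag{3}$$

We allow any sequence $\lambda_i\in[0,1]$. The two conditions of [1, Theorem 2] are

$$Q^0\ge\mathcal TQ^0, \tag{4}$$

$$\|\nabla_xQ^{i+1}(x,r,\mu^{i+1}(x,r))\|\le\|\nabla_xQ^i(x,r,\mu^i(x,r))\|,\qquad i\ge0. \tag{5}$$

**Assumption 1.** $f(x,u)=Ax+Bu$ and $\Delta(x)=\delta\|x\|$.

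The recursion restricts to the slice $r=0$. A *quadratic run* is a sequence of nonnegative quadratic forms $Q^i(x,a)$, positive definite in $a$, that satisfies (3) on this slice with unconstrained minimization. It is *admissible* if (4) and (5) hold there. Write

$$\mu^i(x)=K_ix,\qquad \min_aQ^i(x,a)=x^TP_ix.$$

Since $\nabla_xQ^i(x,K_ix)=2P_ix$, condition (5) means $P_{i+1}^2\preceq P_i^2$.

Let $C=S+\rho^2\delta^2I$. For $E\succeq0$, put

$$Q_E(x,a)=x^TCx+a^TRa+\gamma(Ax+Ba)^TE(Ax+Ba),$$

and denote its gain and value matrix by $K(E)$ and $P(E)$. Then $\mathcal TQ^i=Q_{P_i+P_i^2}$. A positive definite quadratic solution thus has the form $Q^\star=Q_{E^\star}$, where $E^\star=P^\star+(P^\star)^2$ and $P^\star=P(E^\star)$. For such a solution, set $K^\star=K(E^\star)$ and

$$H=P^\star+\tfrac12I,\qquad F=\sqrt\gamma(A+BK^\star),\qquad G=\gamma B(R+\gamma B^TE^\star B)^{-1}B^T. \tag{6}$$

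For symmetric $Y$, define

$$F_Y=(I+GY)^{-1}F,\qquad \Phi(Y)=F^TYF_Y,\qquad \mathcal R(Y)=Y-H\Phi(Y)-\Phi(Y)H-\Phi(Y)^2. \tag{7}$$

**Lemma 1.** *Let Assumption 1 hold.*

1. *Every admissible quadratic run converges to a positive definite quadratic solution and satisfies*
$$Q^{i+1}\le\mathcal TQ^i\le Q^i. \tag{8}$$
2. *If $E=E^\star+Y\succeq0$, then $P(E)=P^\star+\Phi(Y)$, $\sqrt\gamma(A+BK(E))=F_Y$ and $\mathcal TQ_E=Q_{E-\mathcal R(Y)}$.*
3. *Let $B=I$. A quadratic run has the form $Q^i=Q_{E^\star+Y_i}$ for $i\ge1$. For functions of this form, (3) is equivalent to*
$$U_i-\lambda_iF_{Y_i}^TU_iF_{Y_i}=\mathcal R(Y_i),\qquad U_i=Y_i-Y_{i+1}. \tag{9}$$

*Proof.* The proof is in Appendix A. ∎

## III. A Lower Bound for Every Choice of λ

**Theorem 1.** *Let $n\ge1$ and $\gamma\in(0,1]$. There is a problem satisfying Assumption 1, with $\|A\|\le1/5$, $B=I$ and $\delta>0$, that has a positive definite quadratic solution $Q^\star$ satisfying (2). Its matrix $P^\star$ has distinct eigenvalues, and the following hold for every sequence $\lambda_i\in[0,1]$.*

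1. *Some admissible quadratic run converges to $Q^\star$, has $P_i\succ P^\star$ for all $i$, and satisfies*
$$\|Q^{i+1}-Q^i\|\asymp\|Q^i-Q^\star\|^{2^n+1}. \tag{10}$$
2. *Every admissible quadratic run that converges to $Q^\star$ and has $P_i\succ P^\star$ for all $i$ satisfies*
$$\|Q^i-Q^\star\|\gtrsim i^{-1/2^n},\qquad\|K_i-K^\star\|\gtrsim i^{-1/2^n},\qquad i\ge1.$$
3. *There are closed balls $\mathcal X,\mathcal U$ and a stable linear exosystem for which the standing assumptions of [1] hold. The run in 1) and its limit extend to $\mathcal Z$ and satisfy (2)–(5) on all of $\mathcal Z$. The estimates for the Q-functions remain valid in the maximum norm on $\mathcal Z$.*

*Proof.* The proof is in Appendix B. ∎

*Remark 1:* After the off-diagonal errors are eliminated, the diagonal errors $y_1,\dots,y_n$ decrease at speeds proportional to

$$y_1^3,\qquad 9b^2y_1-q_2y_2^2,\qquad\dots,\qquad 9b^2y_{n-1}-q_ny_n^2,$$

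to leading order, with $b,q_j>0$. Thus $y_1\asymp i^{-1/2}$, and each further state takes a square root. The cubic speed requires an exact cancellation, because the coupling would normally add the larger terms $y_1^2y_k$. The balance between consecutive states is unstable in forward time, so we construct the run backward.

*Remark 2:* The example tolerates every $\delta<4/5$ without feedback, and we use $\delta\le1/4$. The slow convergence is therefore not caused by proximity to the robustness margin. However, the weights are exactly tuned and have condition numbers exponential in $n$. We make no claim about typical problems or typical initializations.

*Remark 3:* Part 2) names the limit because the Bellman equation can have several positive definite solutions. For example, take $n=1$ and $g_1=\frac4{15}\alpha_1^4$ in Appendix B. The residual (15) then vanishes at both $0$ and $11/(4g_1)$.

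## IV. A Matching Upper Bound

**Theorem 2.** *Let Assumption 1 hold, with any $A$, $B$, $\gamma\in(0,1]$ and $\lambda_i\in[0,1]$. Let $Q^\star$ be the limit of an admissible quadratic run, and suppose that $P^\star$ has distinct eigenvalues. Then*

$$\|Q^i-Q^\star\|\lesssim i^{-1/2^n},\qquad i\ge1,$$

*with a constant that may depend on the problem and the run.*

*Proof.* The proof is in Appendix C. ∎

*Remark 4:* The proof identifies $(P_i-P^\star)^{-1}$ with the value matrix of an auxiliary continuous-time linear-quadratic problem. This gives a concavity property that the original iteration lacks, and it rules out degeneracies beyond the cubic one. The boundary Schwarz lemma of Burns and Krantz [10] suggested this cubic limit, although the proof does not use it.

**Corollary 1.** *The run in Theorem 1, part 1), has $\|Q^i-Q^\star\|\asymp i^{-1/2^n}$. As $\varepsilon\to0$, it needs $\Theta(\varepsilon^{-2^n})$ iterations to reach accuracy $\varepsilon$. If it is stopped as soon as $\|Q^{i+1}-Q^i\|_\infty\le\tau$, the remaining error is $\Theta(\tau^{1/(2^n+1)})$ as $\tau\to0$.*

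*Proof.* Theorems 1 and 2 give the rate. By (10), the step size is of order $i^{-(2^n+1)/2^n}$, so the stopping index is of order $\tau^{-2^n/(2^n+1)}$. ∎

## V. Conclusion

The convergence theorem of [1] cannot be strengthened to a geometric rate, or to an algebraic rate whose exponent is independent of the dimension. This holds for linear systems, for every discount factor and for every choice of the parameters $\lambda_i$. Among admissible quadratic runs whose limiting value matrix has distinct eigenvalues, the worst rate is exactly $i^{-1/2^n}$. We have not determined whether repeated eigenvalues allow slower convergence.

## Appendix A. Proof of Lemma 1

**1)** We follow the monotonicity argument of [1], including the endpoints $\lambda_i=0,1$. Suppose that $Q^i\ge\mathcal TQ^i$, and put $F_i=\sqrt\gamma(A+BK_i)$. Then $P_i\succeq C+F_i^TP_iF_i$, so $F_i$ is Schur stable. By (3), the difference $D=Q^i-Q^{i+1}$ satisfies

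$$D=(Q^i-\mathcal TQ^i)+\lambda_i\gamma D(x',K_ix'). \tag{11}$$

When this identity is iterated, the remainder tends to zero. Hence $D\ge Q^i-\mathcal TQ^i\ge0$, which is (8). It follows from (3) and (5) that

$$Q^{i+1}\ge l+\Gamma^{Q^i}+\gamma Q^{i+1}(x',K_ix')\ge\mathcal TQ^{i+1}.$$

Induction from (4) proves (8) for all $i$. The forms decrease and are bounded below by $x^TCx+a^TRa$. They therefore converge, and (8) shows that their limit is a solution.

**2)** Put $\bar R=R+\gamma B^TE^\star B$ and $z=Fx+\sqrt\gamma Bv$. Then

$$Q_E(x,K^\star x+v)=x^TP^\star x+v^T\bar Rv+z^TYz.$$

The minimizer is $v=-\sqrt\gamma\bar R^{-1}B^TYz$, so $(I+GY)z=Fx$. Here $\det(I+GY)=\det(R+\gamma B^TEB)/\det\bar R>0$. Substitution gives the first two formulas. The third follows from $E-P(E)-P(E)^2=\mathcal R(Y)$.

**3)** The right side of (3) is $x^TCx+a^TRa$ plus a nonnegative quadratic form in $x'$. Since $x'$ ranges over $\mathbb R^n$, identity (11) is equivalent to (9). ∎

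## Appendix B. Proof of Theorem 1

### A. The system

Let $b>0$ be small, depending on $n$ and $\gamma$. Omitting terms with an index larger than $n$, define

$$\alpha_j=\sqrt\gamma\,2^{j-n-3},\qquad J=I+b\sum_{j<n}e_je_{j+1}^T+5b^2e_1e_3^T,$$

$$g_1=\alpha_1^4-\tfrac83b^2\alpha_2^4,\qquad g_j=\tfrac4{15}\alpha_j^4\quad(j\ge2).$$

Set

$$H=\operatorname{diag}(\tfrac12\alpha_j^{-2}),\qquad F=J\operatorname{diag}(\alpha_j),\qquad G=\operatorname{diag}(g_j),$$

together with $P^\star=H-\frac12I$ and $E^\star=H^2-\frac14I$. The entries of $P^\star$ are distinct, and $0\prec GE^\star\preceq\frac14I$. Take $B=I$ and

$$R=\gamma(G^{-1}-E^\star),\qquad A=\gamma^{-1/2}(I-GE^\star)^{-1}F,\qquad C=P^\star-F^TE^\star(I-GE^\star)^{-1}F.$$

Substitution gives $K^\star=-GE^\star A$, $P(E^\star)=P^\star$ and (6).

At $b=0$ we have $\|A\|\le1/6$, and $C$ is diagonal with entries at least $\alpha_j^{-2}/6-1/2>10$. For small $b$, therefore, $\|A\|\le1/5$ and $C\succeq10I$. Choose

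$$S=C-I,\qquad\rho^2\ge\max\{16,\ 1+\|C+\gamma A^TE^\star A\|\},\qquad\delta=1/\rho.$$

Then $Q^\star=Q_{E^\star}$ is a positive definite solution satisfying (2).

### B. Elimination of the off-diagonal errors

Expanding (7) gives

$$\mathcal R_{jk}(Y)=Y_{jk}-\kappa_{jk}(J^TYJ)_{jk}+\mathcal N_{jk}(Y),\qquad\kappa_{jk}=\tfrac12(2^{j-k}+2^{k-j}), \tag{12}$$

where $\mathcal N$ collects the nonlinear terms. Up to diagonal factors, each of these terms has the form $F^TY\cdots YF$. Since $F$ is upper triangular, we obtain the following property.

**(P1)** Every monomial of $\mathcal N_{jk}$ has one factor from the first $j$ rows of $Y$ and another from the first $k$ rows.

Put $y_j=Y_{jj}$ and $\sigma_{jk}=\mathcal R_{jk}(Y)$ for $j<k$. The linear part of (12) is triangular with respect to $j+k$, and $\kappa_{jk}\ge5/4$ for $j<k$. Thus $(y,\sigma)$ are analytic coordinates near $Y=0$, and they depend analytically on $b$.

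Say that $y_j$ and $\sigma_{jk}$ have *level* $j$. If the first $j$ rows of $Y$ vanish, so do all coordinates of level at most $j$. The two subspaces have the same dimension, so the converse holds near zero. Together with (12) and (P1), this gives a second property.

**(P2)** In the coordinates $(y,\sigma)$, every monomial of $\mathcal R_{jj}$ has a factor of level less than $j$, or two factors of level $j$.

Let $\phi_j(y)$ be the value of $\mathcal R_{jj}$ at $\sigma=0$.

**Lemma 2.** *For $j\ge2$,*

$$\phi_j=9b^2y_{j-1}-q_jy_j^2+\cdots, \tag{13}$$

*where each omitted monomial is divisible by some $y_p$ with $p\le j-2$, or is a proper multiple of $y_{j-1}$ or $y_j^2$. Moreover, for analytic functions $c_1,c_2$,*

$$\phi_1=y_1^2\big(c_1(y)y_1+c_2(y)y_2^2\big). \tag{14}$$

*As $b\to0$, we have $q_j\to\frac{11}{15}\alpha_j^4$, $c_1(0)\to\alpha_1^8$ and $c_2(0)\to0$.*

*Proof.* At $b=0$, the set $\sigma=0$ consists of diagonal matrices, and

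$$\phi_j=\frac{g_jy_j^2}{1+g_jy_j}-\frac{\alpha_j^4y_j^2}{(1+g_jy_j)^2}. \tag{15}$$

This settles $n=1$. It also gives the stated limits once (13) and (14) are established.

The form of (13) follows from (P2). To find its first coefficient, let only $y_{j-1}$ be nonzero. To first order, $\sigma_{j-1,j}=0$ gives $Y_{j-1,j}=-5by_{j-1}$. Hence

$$\phi_j=-2bY_{j-1,j}-b^2y_{j-1}=9b^2y_{j-1}$$

to first order.

For (14), work on $\sigma=0$. Put $W=Y(I+GY)^{-1}$ and $X=\Phi(Y)=F^TWF$. The first columns of $Y$, $W$ and $X$ are divisible by $y_1$. Divide them by $y_1$ and then set $y_1=0$. Denote the results by $(1,\omega)$, $(1,\tilde\omega)$ and $(\alpha_1^2,\xi)$.

With hats denoting the blocks indexed by $2,\dots,n$, the definitions and the equations $\sigma_{1k}=0$ give

$$\omega=(I+\hat Y\hat G)\tilde\omega,\qquad \xi_k=\alpha_1\alpha_k\Big(J_{1k}+\sum_{p\ge2}J_{pk}\tilde\omega_p\Big),\qquad \omega=(H_{11}I+\hat H+\hat X)\xi.$$

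This linear system is nonsingular near $y=0$, because $\kappa_{1k}\ne1$. Since $Y-W=WGY$, we also have

$$(\phi_1/y_1^2)\big|_{y_1=0}=g_1-\alpha_1^4+\tilde\omega^T\hat G\omega-\|\xi\|^2. \tag{16}$$

If $y_2=0$, the row and column with index 2 vanish in $\hat X$ and $\hat Y$. For all small $y_3,\dots,y_n$, the solution is then

$$\omega=\tilde\omega=-5be_2,\qquad\xi=-4b\alpha_1\alpha_2e_2.$$

Here the entry $J_{13}=5b^2$ makes $\xi_3$ vanish.

For general $y_2$, the components of these vectors with index at least 3 are therefore $O(y_2)$. So is the row with index 2 in $\hat X$ and $\hat Y$. Put $s=\alpha_2^4y_2$ and $\xi_2=\alpha_1\alpha_2\zeta$. Modulo $y_2^2$, the system reduces to

$$\zeta=b+\frac{\omega_2}{1+4s/15},\qquad\omega_2=\Big(\frac54+\frac s2\Big)\zeta.$$

Thus $\zeta=-4b(1-2s/3)$, and the last two terms of (16) equal

$$\alpha_2^4\zeta^2\left[\frac4{15}\,\frac{(5/4+s/2)^2}{1+4s/15}-\frac14\right]=16b^2\alpha_2^4\Big(1-\frac{4s}3\Big)\cdot\frac16\Big(1+\frac{4s}3\Big)=\frac83b^2\alpha_2^4,$$

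again modulo $y_2^2$. By the choice of $g_1$, the function (16) is divisible by $y_2^2$. This proves (14). ∎

### C. A region invariant under backward steps

Put $N=2^n$, $w_j=2^{n-j}$, $t=y_n$ and $\theta_j=\phi_j(y)/y_j$. Let $\Omega$ consist of the matrices with all $y_j>0$ and $t\le t_0$ that satisfy

$$\frac12\le\frac{9b^2y_{j-1}}{q_jy_j^2}\le2,\qquad\frac18\le\frac{\theta_j}{\theta_{j-1}}\le1\quad(j\ge2),\qquad|\sigma_{jk}|\le\phi_j\quad(j<k). \tag{17}$$

We first fix $b$ small and then choose $t_0$ small. Estimates as $t\to0$ are uniform on $\Omega$ and in $\lambda\in[0,1]$.

The first condition in (17) gives $y_j\asymp t^{w_j}$ and $y_2^2\le18b^2y_1/q_2$. For small $b$, (14) then gives $\theta_1\asymp y_1^2\asymp t^N$. The second condition gives $\phi_j\asymp t^{N+w_j}$. Row $j$ of $Y$ is consequently $O(t^{w_j})$.

Assign weight $w_j$ to $y_j$ and weight $N+w_j$ to $\sigma_{jk}$. The omitted terms in (13) have weight greater than $2w_j$. By (P2), the terms of $\mathcal R_{jj}-\phi_j$ have weight at least $N+2w_j$. Hence

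$$\frac{9b^2y_{j-1}}{q_jy_j^2}=1+o(1),\qquad\mathcal R_{jj}=(1+o(1))\phi_j. \tag{18}$$

We will use a simple test for definiteness. Suppose that a symmetric matrix has diagonal entries $\asymp t^{w_j}$ and entries $O(t^{w_j})$ in positions $j<k$. Scaling both sides by $\operatorname{diag}(t^{-w_j/2})$ makes its off-diagonal entries tend to zero, so it is positive definite for small $t$. Applying this to $Y$ and $t^{-N}\mathcal R(Y)$ gives $Y\succ0$ and $\mathcal R(Y)\succ0$ on $\Omega$.

**Lemma 3.** *For $Y\in\Omega$ and $\lambda\in[0,1]$, there is a matrix $Y^-=Y+U$, continuous in $Y$, that (9) maps to $Y$. It satisfies (17), and*

$$\|U\|\asymp U_{nn}\asymp t^{N+1},\qquad P(E^\star+Y^-)^2\succ P(E^\star+Y)^2.$$

*Proof.* Put $V=J^TUJ$. By (12), the required equation is

$$(\kappa_{jk}-\lambda\alpha_j\alpha_k)V_{jk}=\mathcal R_{jk}(Y)+\mathcal E_{jk}(U), \tag{19}$$

where

$$\mathcal E(U)=\mathcal N(Y+U)-\mathcal N(Y)+\lambda\big(F_{Y+U}^TUF_{Y+U}-F^TUF\big).$$

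Use the norm $|U|_t=\max_{j\le k}t^{-w_j}|U_{jk}|$. The operator on the left of (19) has an inverse bounded uniformly in $t$, because $J$ is upper triangular and $\alpha_j\le1/8$. Property (P1) also holds for the last bracket, with factors from $Y$ or $U$. Thus $\mathcal E(0)=0$, and $\mathcal E$ has Lipschitz constant $O(t)$ on $|U|_t\le1$.

The contraction principle gives a solution, continuous in $Y$, with $|U|_t\lesssim t^N$ and $\mathcal E_{jk}=o(\phi_j)$ for $j\le k$. In particular,

$$U_{jj}=(1+o(1))V_{jj}=(1+o(1))\chi_j\phi_j,\qquad\chi_j=\frac1{1-\lambda\alpha_j^2}\in\Big[1,\frac{64}{63}\Big]. \tag{20}$$

This proves the estimates for $U$. Each $y_j$ changes by a factor $1+O(t^N)$, so (18) shows that the first condition in (17) persists.

For the second condition, observe that a convergent series in $y$ with terms of weight at least $w$ changes by $O(t^{N+w})$. Thus $\theta_1$ changes by a factor $1+O(t^N)$. For $j\ge2$, equations (13), (18) and (20) give

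$$\theta_j^--\theta_j=q_jy_j\big(\chi_{j-1}\theta_{j-1}-2\chi_j\theta_j+o(t^N)\big).$$

The relative change of $\theta_{j-1}$ is $o(y_j)$. Therefore $\psi_j=\theta_j/\theta_{j-1}$ satisfies

$$\psi_j^--\psi_j=q_jy_j\big(\chi_{j-1}-2\chi_j\psi_j+o(1)\big).$$

This change tends to zero, is positive when $\psi_j\le1/4$, and is negative when $\psi_j\ge3/4$. Hence $\psi_j^-\in[1/8,1]$. We have also shown that $\phi_j^-=(1+o(1))\phi_j$.

For the third condition, let $j<k$. Equation (19) gives $|V_{jk}|\le0.82\,\phi_j$. From $U=J^{-T}VJ^{-1}$ we obtain

$$U_{jk}=V_{jk}+(O(b)+o(1))\phi_j,$$

where the constant in $O(b)$ depends only on $n$. By (9),

$$|\sigma_{jk}^-|=|U_{jk}-\lambda\alpha_j\alpha_kV_{jk}|+o(\phi_j)\le0.9\,\phi_j\le\phi_j^-.$$

Finally, the nonlinear part of $(P^\star+\Phi(Y))^2$ has property (P1). The difference of the two squares therefore has entries

$$(P^\star_{jj}+P^\star_{kk})\alpha_j\alpha_kV_{jk}+o(\phi_j),\qquad j\le k.$$

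After division by $t^N$, the test above shows that it is positive definite. ∎

### D. Proof of part 1)

We first find a curve in $\Omega$ that tends to zero. Set $\sigma=0$ and $y_j=t^{w_j}\eta_j$, with $\eta_n=1$. Impose

$$\phi_j=2^{1-j}y_j\theta_1,\qquad j=2,\dots,n.$$

After division by $t^{2w_j}$, these equations are analytic in $(t,\eta)$. At $t=0$ they read $9b^2\eta_{j-1}=q_j\eta_j^2$. This triangular system has a positive solution with nonsingular Jacobian. After decreasing $t_0$, the implicit function theorem gives a continuous curve $\bar Y(t)\in\Omega$ for $0<t\le t_0$.

Fix a horizon $T$. Start from $Y_T=\bar Y(t)$ and apply Lemma 3 with $\lambda_{T-1},\dots,\lambda_0$. Each step multiplies the last diagonal entry by a factor between 1 and 2. For small $t$, all $T$ steps remain in $\Omega$. As $t$ increases, the construction stays defined and continuous at least until $(Y_0)_{nn}=t_0/2$. This value is reached for some $t\le t_0/2$.

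The resulting matrices $Y_0$ lie in a compact set. Take a convergent subsequence as $T\to\infty$. Since $\|F_Y\|<1$ on $\Omega$, equation (9) defines a continuous forward step. The limit therefore generates an infinite sequence in $\Omega$ whose consecutive terms are related as in Lemma 3.

Put $Q^i=Q_{E^\star+Y_i}$. Condition (4) holds because $\mathcal R(Y_0)\succ0$, and (5) holds by Lemma 3. Since $Y_i\succ0$, we have $P_i\succ P^\star$. Lastly, $t_i=(Y_i)_{nn}$ satisfies

$$\|Y_i\|\asymp t_i,\qquad\|U_i\|\asymp t_i-t_{i+1}\asymp t_i^{N+1}.$$

Hence $t_i\to0$, and (10) holds.

### E. Proof of part 2)

Consider any run as in part 2), and let $i$ be large. By Lemma 1 and $B=I$,

$$0\prec Y_i\to0,\qquad0\preceq\mathcal R(Y_i)\preceq U_i.$$

The numbers $\epsilon_i=\operatorname{tr}U_i$ are summable. We suppress the index $i$ where possible.

Since $\sigma$ and $\mathcal R_{jj}$ are $O(\epsilon)$, so is $\phi_j$. Equation (13) gives $y_2^2\lesssim y_1+\epsilon$. By induction on $j$, it also gives $y_{j-1}\lesssim y_j^2+\epsilon$. Consequently,

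$$y_1\lesssim y_n^{N/2}+\epsilon. \tag{21}$$

Let $s^2=\sum_{k>1}\sigma_{1k}^2$. Semidefiniteness gives $s^2\le\epsilon\mathcal R_{11}$, while (P2) gives $\mathcal R_{11}\lesssim(y_1+s)^2$. Hence $s\lesssim y_1$, and the first row of $Y$ is $O(y_1)$. Using (P2) again, together with (14),

$$\mathcal R_{11}\lesssim y_1^2(y_1+y_2^2+\epsilon)+y_1\sqrt{\epsilon\mathcal R_{11}}+\epsilon\mathcal R_{11}.$$

It follows that $\mathcal R_{11}\lesssim y_1^2(y_1+\epsilon)$.

Since $F_Ye_1=\alpha_1e_1+O(y_1)$ and $U\succeq0$, equation (9) yields

$$U_{11}\le\mathcal R_{11}+2\alpha_1^2U_{11}+O(y_1^2\epsilon).$$

Thus $v_i=1/(Y_i)_{11}$ satisfies $0\le v_{i+1}-v_i\lesssim1/v_i+\epsilon_i$. These increments are bounded. Up to time $T$, the steps taken with $v_i\ge\sqrt T$ contribute $O(\sqrt T)$ in total. Hence $v_T\lesssim\sqrt T$, that is, $(Y_T)_{11}\gtrsim T^{-1/2}$.

Choose $i\in[T,2T]$ with $\epsilon_i\lesssim1/T$. By (21) and monotonicity,

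$$\|Y_T\|\ge(Y_i)_{nn}\gtrsim T^{-1/N}.$$

Finally, $\|Q^T-Q^\star\|\asymp\|Y_T\|$, and

$$K_T-K^\star=-\gamma^{-1/2}(I+GY_T)^{-1}GY_TF.$$

Since $F$ and $G$ are invertible, both lower bounds follow.

### F. Proof of part 3)

Let $\mathcal X$ and $\mathcal U$ be the closed balls of radii $1$ and $1/2$. Put

$$\Pi=C^{-1}S=I-C^{-1},\qquad h(r)=\Pi^{-1}A\Pi r.$$

The map $h$ is a contraction. Since $\|A\|\le1/5$ and $\delta\le1/4$, the system (1) preserves $\mathcal X$. The input $-Ax\in\mathcal U$ steers the nominal state to zero in one step. The compactness, Lipschitz and controllability assumptions of [1] therefore hold.

For $z=x-\Pi r$, direct calculation gives

$$z'=Az+a,\qquad l(x,r,a)+\rho^2\Delta^2(x)=z^TCz+a^TRa+r^T\Pi r.$$

Let $v$ be the positive definite quadratic solution of $v(r)=r^T\Pi r+\gamma v(h(r))$. Extend the iterates by

$$Q^i(x,r,a)=Q_{E^\star+Y_i}(x-\Pi r,a)+v(r),$$

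and extend $Q^\star$ in the same way. These functions are smooth and positive definite.

Since $\|K^\star\|\le1/20$ and $t_0$ is small, the minimizers $K_iz$ lie in $\mathcal U$. The gradient at the minimizer is $2P_iz$. The Bellman equation and (2)–(5) thus reduce to the statements already proved. The term $v$ cancels from all differences, so the estimates hold in the maximum norm. When $\lambda_i\gamma<1$, as in [1], equation (3) has a unique bounded solution on $\mathcal Z$, so the algorithm generates exactly this sequence. ∎

## Appendix C. Proof of Theorem 2

We use three standard facts. The matrix square root preserves the semidefinite order, and the entrywise product of positive semidefinite matrices is positive semidefinite [11]. A linear map that preserves the semidefinite cone has an eigenvector in that cone [12, Ch. 1].

### A. Preliminary estimates

Choose orthonormal coordinates in which $H=\operatorname{diag}(H_1,\dots,H_n)$. The numbers $H_j$ are positive and distinct. Define

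$$X_i=P_i-P^\star,\qquad Z_i=X_i+P_i^2-(P^\star)^2,\qquad\Psi(Z)=(H^2+Z)^{1/2}-H.$$

By (5) and (8), both sequences decrease to zero, and $0\preceq X_i=\Psi(Z_i)\preceq Z_i$. Since $\mathcal TQ^i=Q_{E^\star+Z_i}$, inequality (8) gives

$$X_{i+1}\preceq\Phi(Z_i)\preceq X_i,\qquad\|Q^{i+1}-Q^\star\|\lesssim\|Z_i\|. \tag{22}$$

The matrix $M_{jk}=1/(H_j+H_k)$ is the Gram matrix of the functions $e^{-H_jt}$ on $[0,\infty)$, so it is positive definite. For all $Z\succeq0$ and some $c>0$, it follows that

$$c\operatorname{Diag}Z\preceq M\circ Z\preceq c^{-1}\operatorname{Diag}Z. \tag{23}$$

For small $Z\succeq0$, the matrix $X=\Psi(Z)\succeq0$ satisfies $X=M\circ Z-M\circ X^2$. Also $(X^2)_{jj}\le\|X\|X_{jj}\lesssim\|Z\|Z_{jj}$. Hence

$$(1-O(\|Z\|))\,M\circ Z\preceq\Psi(Z)\preceq M\circ Z. \tag{24}$$

Given a set of coordinates, let hats denote the corresponding principal blocks and the maps built from them. If $Z=0\oplus\hat Z$, then $\Psi(Z)=0\oplus\hat\Psi(\hat Z)$, and the corresponding block of $\Phi(Z)$ is $\hat\Phi(\hat Z)$.

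We may therefore delete every coordinate whose diagonal entry in $Z_i$ eventually vanishes, and discard finitely many iterations. If no coordinate remains, the theorem is proved. Otherwise $X_i\succ0$ for all $i$. By (22), $F$ is invertible and

$$FX_i^{-1}F^T\preceq G+Z_i^{-1}\preceq FX_{i+1}^{-1}F^T. \tag{25}$$

For large $i$, we also have $X_i\succeq\Phi(Z_i)\succeq\frac12F^TX_iF$. Equations (23) and (24) then give

$$\sum_pF_{pj}^2(Z_i)_{pp}\lesssim(Z_i)_{jj}. \tag{26}$$

### B. A bound for one coordinate

**Lemma 4.** *Let $\mathcal I$ be a nonempty set of coordinates with $F_{pj}=0$ for $p\in\mathcal I$ and $j\notin\mathcal I$. Suppose that positive definite matrices $\hat Z_\nu\to0$, indexed by $\mathcal I$, satisfy*

$$\hat F\hat\Psi(\hat Z_\nu)^{-1}\hat F^T-\hat G-\hat Z_\nu^{-1}\to0. \tag{27}$$

*Then $s_i=\min_{j\in\mathcal I}(Z_i)_{jj}$ satisfies $s_i\lesssim i^{-1/2}$.*

*Proof.* For small $Z\succ0$ and $X=\Psi(Z)$, we have

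$$HX^{-1}+X^{-1}H+I=X^{-1}ZX^{-1}.$$

Let $v(t)$ be a finite sum of decaying exponentials with matrix coefficients, and put $w=\dot v-Hv$. Differentiating $\operatorname{tr}(v^TX^{-1}v)$ and completing the square gives

$$\begin{aligned}
&\int_0^\infty\big(\|v\|_{\rm F}^2+\operatorname{tr}(w^TZ^{-1}w)\big)\,dt-\operatorname{tr}\big(v(0)^TX^{-1}v(0)\big)\\
&\qquad=\int_0^\infty\big\|Z^{-1/2}X\big(X^{-1}\dot v+HX^{-1}v+v\big)\big\|_{\rm F}^2\,dt.
\end{aligned} \tag{28}$$

The right side vanishes for $v(t)=Xe^{-t(H+X)}X^{-1}v(0)$. We will construct one function $v$ that can be used in (28) at every iteration.

Put $\hat X_\nu=\hat\Psi(\hat Z_\nu)$ and

$$V_\nu(t)=\hat X_\nu e^{-t(\hat H+\hat X_\nu)}\hat X_\nu^{-1}\hat F^T,\qquad W_\nu=\dot V_\nu-\hat HV_\nu.$$

The map $\Sigma\mapsto\int_0^\infty W_\nu\Sigma W_\nu^T\,dt$ preserves the semidefinite cone. It has an eigenvector $\Sigma_\nu\succeq0$ of trace one, with some eigenvalue $\beta_\nu$. Applying (28) on the block $\mathcal I$ to $v_\nu=V_\nu\Sigma_\nu^{1/2}$ gives

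$$\operatorname{tr}\big(\Sigma_\nu\hat F\hat\Psi(\hat Z)^{-1}\hat F^T\big)\le\int_0^\infty\|v_\nu\|_{\rm F}^2\,dt+\beta_\nu\operatorname{tr}(\Sigma_\nu\hat Z^{-1}),$$

with equality at $\hat Z=\hat Z_\nu$.

Fix $\nu$, take $\hat Z=\hat Z_{\nu'}$ and let $\nu'\to\infty$. Since $\operatorname{tr}(\Sigma_\nu\hat Z_{\nu'}^{-1})\to\infty$, condition (27) forces $\beta_\nu\ge1$. The case of equality now reads

$$\int_0^\infty\|v_\nu\|_{\rm F}^2\,dt+(\beta_\nu-1)\operatorname{tr}(\Sigma_\nu\hat Z_\nu^{-1})=\operatorname{tr}(\Sigma_\nu\hat G)+o(1).$$

Both terms on the left are nonnegative. Hence $\beta_\nu\to1$, and $v_\nu$ is bounded in $L^2$.

The decay rates in $v_\nu$ converge to the distinct numbers $H_j$, $j\in\mathcal I$. Its coefficients are therefore bounded. Pass to a subsequence along which they and $\Sigma_\nu$ converge, and extend the limits by zero outside $\mathcal I$. Using the zero pattern of $F$, we obtain $v(t)=\sum_{j\in\mathcal I}e^{-H_jt}L_j$ and $\Sigma\succeq0$ of trace one such that

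$$v(0)v(0)^T=F^T\Sigma F,\qquad\int_0^\infty ww^T\,dt=\Sigma,\qquad\int_0^\infty\|v\|_{\rm F}^2\,dt\le\operatorname{tr}(\Sigma G).$$

In particular, $v\ne0$.

Now apply (28) to this $v$ and the full matrix $Z_i$. By (23), (24) and $Z_i\preceq n\operatorname{Diag}Z_i$, the matrix $X_iZ_i^{-1}X_i$ dominates a fixed positive multiple of $\operatorname{Diag}Z_i$. Since the exponentials are linearly independent,

$$\operatorname{tr}\big(\Sigma(G+Z_i^{-1}-FX_i^{-1}F^T)\big)\gtrsim s_i\sum_{j\in\mathcal I}\big\|\big[(H-H_jI)X_i^{-1}L_j+L_j\big]_{\mathcal I}\big\|_{\rm F}^2, \tag{29}$$

where the subscript selects the rows in $\mathcal I$.

The sum in (29) is bounded away from zero for large $i$. To see this, take a nonzero column $\ell$ of some $L_j$, and put $u_i=(H-H_jI)X_i^{-1}\ell+\ell$. If $\ell_j\ne0$, then $(u_i)_j=\ell_j$. If $\ell_j=0$, choose $\ell'$ supported in $\mathcal I$ with $(H-H_jI)\ell'=\ell$. Then

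$$(\ell')^Tu_i=\ell^TX_i^{-1}\ell+(\ell')^T\ell\to\infty.$$

Put $\pi_i=\operatorname{tr}(F^T\Sigma FX_i^{-1})$. Equations (25) and (29) give $\pi_{i+1}-\pi_i\gtrsim s_i$ for large $i$. Since $s_i$ is nonincreasing, $\pi_i\gtrsim is_i$. On the other hand, $F^T\Sigma F$ is supported on $\mathcal I$, so (23) and (24) give $\pi_i\lesssim1/s_i$. Thus $s_i^2\lesssim1/i$. ∎

### C. Induction on the coordinates

Let $z_k(i)$ be the $k$th smallest diagonal entry of $Z_i$. It is nonincreasing in $i$. We prove that

$$z_k(i)\lesssim i^{-1/2^k}. \tag{30}$$

By (22), the bound for the largest entry proves the theorem.

**The case $k=1$.** Suppose that $\sqrt T\,z_1(T)\to\infty$ along a sequence of indices $T$. By (25), the positive semidefinite matrices $G+Z_i^{-1}-FX_i^{-1}F^T$, summed over $T/2\le i<T$, have total trace $O(1/z_1(T))$. One of them has norm $O(1/(Tz_1(T)))$, which tends to zero. Lemma 4 applies with all coordinates and gives a contradiction.

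**The induction step.** Assume (30) for some $k\ge1$, and suppose that $T^{1/2^{k+1}}z_{k+1}(T)\to\infty$ along a sequence. By (22),

$$0\preceq\Psi(Z_i)-\Phi(Z_i)\preceq X_i-X_{i+1}.$$

For large $T$, we can therefore choose $i\in[T/2,T]$ such that $Z=Z_i$ and $\eta=1/T$ satisfy

$$\|\Psi(Z)-\Phi(Z)\|\le\eta,\qquad z_k+\sqrt\eta=o(z_{k+1}^2). \tag{31}$$

Pass to a subsequence and relabel the coordinates so that $Z_{jj}=z_j$. After passing to another subsequence, the coordinates split into three consecutive blocks:

- $\mathcal I_0$ contains those $j\le k$ with $z_j=O(\eta)$;
- $\mathcal I_1$ contains those $j\le k$ with $z_j/\eta\to\infty$;
- $\mathcal I_2$ contains those $j>k$.

The first two blocks may be empty. Each diagonal entry in an earlier block is negligible compared with each one in a later block. By (26), $F$ is block upper triangular. In the rest of the proof, matrix subscripts refer to these blocks.

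Let $p\in\{1,2\}$, and let $u$ be a unit vector supported in $\mathcal I_p$. Then $Fu=F_{pp}u+u'$, where $u'$ is supported in earlier blocks. Both $(u')^TZu'$ and $\eta$ are $o(\min_{j\in\mathcal I_p}z_j)$. Since $F^TZF\succeq\Phi(Z)\succeq\Psi(Z)-\eta I$, equations (23) and (24) and the triangle inequality give

$$F_{pp}^TZ_{pp}F_{pp}\succeq(1-o(1))\,M_{pp}\circ Z_{pp}. \tag{32}$$

Let $\Theta$ be the block of $Z$ with rows in $\mathcal I_0\cup\mathcal I_1$ and columns in $\mathcal I_2$. We claim that

$$\|\Theta\|\lesssim z_k+\sqrt\eta. \tag{33}$$

Suppose otherwise. Pass to a subsequence on which $\|\Theta\|/(z_k+\sqrt\eta)\to\infty$ and $\Theta/\|\Theta\|$ converges. Semidefiniteness bounds the rows in $\mathcal I_0$ by $O(\sqrt\eta)$. The limit is thus a nonzero block $\bar\Theta$ with rows in $\mathcal I_1$.

The linear part of $\Psi(Z)-\Phi(Z)$ is $M\circ Z-F^TZF$. The first $k$ rows of its analytic remainder vanish whenever the first $k$ rows of $Z$ vanish. These rows of the remainder are therefore $O(\|Z\|(\|\Theta\|+z_k))$. Dividing the $(1,2)$ block by $\|\Theta\|$ and using (31), we obtain

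$$M_{12}\circ\bar\Theta=F_{11}^T\bar\Theta F_{22}. \tag{34}$$

Since $Z_{11},Z_{22}\succ0$ and $\bar\Theta\ne0$, there is $s>0$ for which

$$D=\begin{pmatrix}Z_{11}&s\bar\Theta\\ s\bar\Theta^T&Z_{22}\end{pmatrix}$$

is positive semidefinite and singular. Put $\bar F=F_{11}\oplus F_{22}$, and restrict $M$ to $\mathcal I_1\cup\mathcal I_2$. Equations (23), (32) and (34) yield

$$\bar F^TD\bar F\succeq M\circ D-o(1)\operatorname{Diag}D\succeq(c-o(1))\operatorname{Diag}D\succ0.$$

This contradicts the singularity of $D$ and proves (33).

By (31) and (33), $\|Z-(0\oplus Z_{22})\|=o(z_{k+1}^2)$. The maps $\Psi$ and $\Phi$ are Lipschitz near zero. With hats referring to $\mathcal I_2$, it follows that

$$\|\hat\Psi(Z_{22})-\hat\Phi(Z_{22})\|=o(z_{k+1}^2).$$

By (23) and (24), both matrices have smallest eigenvalue $\gtrsim z_{k+1}$, so their inverses differ by $o(1)$. Since

$$\hat F\hat\Phi(Z_{22})^{-1}\hat F^T=\hat G+Z_{22}^{-1},$$

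condition (27) holds on $\mathcal I_2$. Lemma 4 gives $z_{k+1}(i)\lesssim i^{-1/2}$ at the selected indices, contradicting (31). This proves (30) and the theorem. ∎
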